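# Bayesian Student-$t$ linear regression in proportional dimension: exact limits and abrupt rejection of outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyse Bayesian Student-$t$ linear regression with unknown scale, the Jeffreys prior and $\gamma\ge2$ degrees of freedom, when the covariates are normal and their number $p$ satisfies $p/n\to\kappa>0$. The errors are independent of the covariates. They may have any continuous limiting distribution and may include a proportion below $(1-\kappa)/(\gamma+1)$ of diverging outliers. We prove that this misspecified, non-log-concave posterior is governed by four scalar equations when $\kappa$ is below a non-explicit threshold, which is positive for every $\gamma$ and tends to $8/9$ as $\gamma$ grows. When the solution selected by a variational principle is unique, as it is for normal errors, it gives the limiting estimation error, posterior variance and coverage of credible intervals. For large $\gamma$ there is a transition at $\kappa=1/2$. Below it, the limit is continuous in the error distribution. Between $1/2$ and $8/9$, receding outliers can be rejected by a jump.

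## 1 Introduction

We observe $n$ pairs $(\mathbf x_i,y_i)$, where $\mathbf x_i\in\mathbb R^p$ holds the covariates and $y_i\in\mathbb R$ is a response. The Student linear regression model writes the response as $\mu+\mathbf x_i^T\boldsymbol\beta$ plus $\sigma$ times an independent error. This error has density $f$, the Student density with $\gamma$ degrees of freedom, and $\gamma$ is fixed by the user. With the Jeffreys prior $1/\sigma$, the posterior density is
$$
\pi(\mu,\boldsymbol\beta,\sigma\mid\mathbf y)\propto\sigma^{-n-1}\prod_{i=1}^n f\big((y_i-\mu-\mathbf x_i^T\boldsymbol\beta)/\sigma\big).\tag{1}
$$

This model has been the standard Bayesian protection against outliers since West (1984). Gagnon and Hayashi (2023) described it in two limits. With $n$ fixed, an outlier sent to infinity leaves a factor $\sigma^\gamma$ in (1), which widens the posterior. With $p$ fixed, normal errors and no outliers, the posterior mean has $\phi(\gamma)$ times the asymptotic variance of ordinary least squares (OLS). Later work on the first limit includes Hamura et al. (2024) and Gagnon (2025); O'Hagan and Pericchi (2012) review the earlier literature.

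These two limits leave open what the model delivers on a data set with many outliers and many covariates. We study this question with $p$ and the number of outliers both proportional to $n$.

Exact results in proportional dimension exist for convex M-estimators (El Karoui et al., 2013; Donoho and Montanari, 2016) and for some non-convex point estimators (Vilucchio et al., 2025). For posterior distributions, the main tools are correct specification (Barbier et al., 2019) and log-concavity (Shcherbina and Tirozzi, 2003; Talagrand, 2011, Chapter 3). The closest works are Barbier et al. (2021), on a misspecified log-concave regression posterior, and Sáenz and Sur (2026), on posterior marginals in generalized linear models. Neither tool applies directly to (1), because the Student model is meant to be used when it is wrong and its tails are not log-concave. We know of no earlier exact analysis, in this regime, of a posterior with a misspecified heavy-tailed likelihood.

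In Section 2, we give such an analysis for normal covariates, $\gamma\ge2$ and $p/n\to\kappa<\kappa_0(\gamma)$. The threshold does not depend on the error distribution. The reason is that estimating $\sigma$ limits the proportion of residuals in the non-convex part of $-\log f$, whatever the data.

In Section 3, we let the outliers move away from the bulk. A gradual fading of their influence is regarded as one of the desirable properties of heavy-tailed models (Gagnon and Desgagné, 2026). For large $\gamma$, we prove that the limiting inference is continuous in the error distribution when $\kappa<1/2$, and that it can jump when $1/2<\kappa<8/9$.

In Section 4, we specialize to normal errors with gross outliers. We find that each outlier costs exactly $\gamma+1$ residual degrees of freedom in the posterior variance. We also extend $\phi(\gamma)$ to $\kappa>0$ and show that, for large $\gamma$, the efficiency loss shrinks by the factor $(1-\kappa)^3$.

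We give no numerical value of $\kappa_0(\gamma)$ for a particular $\gamma$, and we make no claim for $\kappa\ge\kappa_0(\gamma)$. All proofs are in Appendix A.

## 2 Convergence

We fix $\gamma\ge2$ and let $n\to\infty$ under two assumptions.

**(A1)** The $\mathbf x_i$ are independent $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ vectors, where $\boldsymbol\Sigma$ is positive definite and may depend on $n$. Also, $p/n\to\kappa\in(0,1)$.

**(A2)** We have $y_i=\mathbf x_i^T\boldsymbol\beta_0+\varepsilon_i$, where the errors are non-random and may depend on $n$. Their empirical distribution converges weakly, on the one-point compactification $\bar{\mathbb R}:=\mathbb R\cup\{\infty\}$, to a law $P$. This law has no atom in $\mathbb R$, and $P(\{\infty\})<(1-\kappa)/(\gamma+1)$.

The true intercept is absorbed in the errors. Random errors that are independent of the covariates are covered by conditioning. The mass at $\infty$ represents outliers that diverge at arbitrary rates. No symmetry or moment condition is imposed.

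Let $G$ denote a standard normal variable. For $v\ge0$, put
$$f_v(z):=\mathbb E f(z+\sqrt v\,G),\qquad \psi_v:=-f_v'/f_v .$$
Given $(\mu,\sigma,v,q)$ with $\sigma,v>0$ and $q\ge0$, take $\varepsilon\sim P$ independent of $G$. Set $e:=(\varepsilon-\mu)/\sigma$ and $Z:=e+\sqrt q\,G$. We consider the equations
$$
v\,\mathbb E\psi_v'(Z)=\kappa,\qquad v^2\,\mathbb E[\psi_v(Z)^2]=\kappa q,\tag{2}
$$
$$
\mathbb E\psi_v(Z)=0,\qquad \mathbb E[e\,\psi_v(Z)]=1-\kappa .\tag{3}
$$
They are the stationarity equations of
$$
\Psi(\mu,\sigma,v,q):=\mathbb E\Big[\log\frac{f_v(Z)}{f(\varepsilon)}\Big]+\frac\kappa2\Big(\log v+\frac qv\Big)-(1-\kappa)\log\sigma.\tag{4}
$$
On $\{\varepsilon=\infty\}$ the integrands take their limiting values: $\psi_v=\psi_v'=0$, $e\psi_v=\gamma+1$, and the logarithm of the ratio is $(\gamma+1)\log\sigma$.

We call a solution of (2)–(3) *admissible* if $v\le9\kappa$. We call it *dominant* if it also maximizes $\Psi$ among the admissible solutions. We write $\hat{\boldsymbol\beta}_n$ and $\mathbf V_n$ for the posterior mean and covariance matrix of $\boldsymbol\beta$. Limits of random quantities are in probability unless stated otherwise.

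**Theorem 1.** *There is a function $\kappa_0:[2,\infty)\to(0,8/9]$, with $\kappa_0(\gamma)\to8/9$ as $\gamma\to\infty$, such that the following holds under (A1) and (A2) whenever $\kappa<\kappa_0(\gamma)$.*

**(a)** *The posterior is proper with probability tending to 1, and a dominant solution exists. Every neighbourhood of the set of pairs $(\mu,\sigma)$ arising from dominant solutions has posterior probability tending to 1.*

**(b)** *If the dominant solution $(\mu_*,\sigma_*,v_*,q_*)$ is unique, then*
$$(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)^T\boldsymbol\Sigma(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)\to\sigma_*^2q_*,\qquad \operatorname{tr}(\boldsymbol\Sigma\mathbf V_n)\to\sigma_*^2v_* .$$

**(c)** *Under the condition of (b), let $\mathbf a_n\ne\mathbf 0$ be non-random and put $r_n^2:=\sigma_*^2\,\mathbf a_n^T\boldsymbol\Sigma^{-1}\mathbf a_n/p$. The posterior law of $\mathbf a_n^T(\boldsymbol\beta-\hat{\boldsymbol\beta}_n)/r_n$ converges weakly to $\mathcal N(0,v_*)$. The variable $\mathbf a_n^T(\hat{\boldsymbol\beta}_n-\boldsymbol\beta_0)/r_n$ converges in distribution to $\mathcal N(0,q_*)$. Hence the coverage of the equal-tailed $1-\alpha$ credible interval for $\mathbf a_n^T\boldsymbol\beta$ tends to*
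$$2\Phi\big(\Phi^{-1}(1-\alpha/2)\sqrt{v_*/q_*}\big)-1,$$
*where $\Phi$ is the standard normal distribution function.*

Three comments are in order. Firstly, the equations involve the Student density convolved with a normal one. The normal part is the posterior uncertainty about $\mathbf x_i^T\boldsymbol\beta/\sigma$ when observation $i$ is left out. Equations (2) are the posterior analogue of those of El Karoui et al. (2013), with this convolution in place of a proximal map.

Secondly, the uniqueness required in (b) and (c) is proved below in two settings. Theorem 2(a) gives it for every $P$ on a smaller range of $\kappa$. Theorem 3 gives it for normal errors on the whole range.

Finally, the constant $8/9$ has a simple origin. The most negative curvature of $-\log f$ is $-1/8$ times its curvature at zero. One observation of leverage $\kappa$ placed there, with the others near zero, preserves convexity only if $1-\kappa\ge\kappa/8$.

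## 3 Robustness

We now ask how the limit responds to a change in the errors. The main example is
$$P_\omega:=(1-\xi)\,\mathcal N(0,1)+\xi\,\mathcal N(\omega,1),\qquad\omega\ge0,$$
in which a proportion $\xi<(1-\kappa)/(\gamma+1)$ of the observations recedes as $\omega$ grows.

**Theorem 2.** *Assume (A1) and (A2).*

**(a)** *There is a function $\kappa_1$, with $0<\kappa_1\le\kappa_0$ and $\kappa_1(\gamma)\to1/2$ as $\gamma\to\infty$, with the following property. If $\kappa<\kappa_1(\gamma)$, then (2)–(3) have exactly one admissible solution for every $P$ allowed by (A2). This solution is continuous in $P$ for weak convergence on $\bar{\mathbb R}$.*

**(b)** *Let $1/2<\kappa<8/9$ and $4\kappa(1-\kappa)<\lambda<1$. There are constants $0<c_1<c_2$, depending only on $(\kappa,\lambda)$, such that the following holds for all large enough $\gamma$. Take $P=P_\omega$ with $\xi=\lambda(1-\kappa)/(\gamma+1)$. Then, for every $\omega\ge0$, the posterior probability of*
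$$c_1\le\frac{\omega}{\sigma\sqrt\gamma}\le c_2$$
*tends to 0. The posterior of this ratio concentrates below $c_1$ when $\omega$ is small, and above $c_2$ when $\omega$ is large. The constants can be chosen so that $c_2/c_1\to\infty$ as $\lambda\to1$.*

Under Result (a), the estimation error, the posterior variance and the coverage are continuous in $\omega\in[0,\infty]$. In particular, sending the outliers to infinity after $n$ gives the same answer as letting them diverge with $n$.

Under Result (b), no continuous function of $\omega$ can describe the limit of $\sigma$. The model first accommodates the outliers with an inflated scale, and then rejects them abruptly. This happens although their proportion is below the bound in (A2).

The mechanism is visible in the last equation of (3). An outlier at infinity contributes $\gamma+1$ to it, and in fixed dimension the contribution $z\psi_0(z)$ of a finite outlier increases to this value. For large $\gamma$ and $\kappa>1/2$, the function $z\psi_v(z)$ overshoots $\gamma+1$ by a factor close to $1/(4\kappa(1-\kappa))$. Moderate outliers then inflate the scale more than infinite ones, and a larger scale keeps them moderate.

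## 4 Efficiency

We turn to normal errors, with a proportion $\xi$ of gross outliers. The natural benchmark is OLS applied to the non-outliers. Its squared error, in the norm of Theorem 1(b), tends to $\sigma_0^2\kappa/(1-\xi-\kappa)$.

**Theorem 3.** *Assume (A1) and (A2) with $P=(1-\xi)\mathcal N(\mu_0,\sigma_0^2)+\xi\delta_\infty$. The function $\kappa_0$ can be chosen so that, for $\kappa<\kappa_0(\gamma)$, the admissible solution is unique, $\mu_*=\mu_0$, and the following holds.*

**(a)** *The posterior variance satisfies*
$$\operatorname{tr}(\boldsymbol\Sigma\mathbf V_n)\to\frac{\sigma_0^2\,\kappa}{1-\kappa-(\gamma+1)\xi}.$$

**(b)** *The squared error of the posterior mean tends to $\sigma_0^2\kappa\chi/(1-\xi-\kappa\chi)$, where*
$$\chi:=\frac{\mathbb E[\psi_{v_*}(Z_0)^2]}{\mathbb E[Z_0^2]\,(\mathbb E\psi_{v_*}'(Z_0))^2}>1,\qquad Z_0\sim\mathcal N(0,\sigma_0^2/\sigma_*^2+q_*).$$

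**(c)** *Let $\xi=0$, and let $\phi(\gamma,\kappa)$ be the limiting ratio of the squared errors of the posterior mean and OLS. Then $\phi(\gamma,\kappa)=q_*/v_*>1$. As $\kappa\to0$, it tends to the factor $\phi(\gamma)$ of Gagnon and Hayashi (2023). For fixed $\kappa<8/9$,*
$$\phi(\gamma,\kappa)=1+\frac{6(1-\kappa)^3}{\gamma^2}+O(\gamma^{-3})\qquad\text{as }\gamma\to\infty.$$

With $m$ outliers, the limit in (a) is that of $\sigma_0^2p/(n-p-(\gamma+1)m)$. Deleting an outlier costs one residual degree of freedom, whereas leaving it to the Student model costs $\gamma+1$. This is a closed form, in the present regime, for the widening that Gagnon and Hayashi (2023, Table 1) observed numerically.

Without outliers, the Student posterior reports the OLS variance for every $\gamma$. By (c), its credible intervals therefore undercover, and the factor by which it understates the variance equals its inefficiency. For large $\gamma$, both defects are milder than in fixed dimension. At $\kappa=1/2$, the leading term of the loss is divided by eight.

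## A Proofs

The argument has three stages. We first confine the posterior to a region on which it is strongly log-concave in the slopes, for each fixed $(\mu,\sigma)$. Local convexity of robust losses is familiar from M-estimation (e.g. Mei et al., 2018). We then find the conditional limit by the cavity method of Shcherbina and Tirozzi (2003) and Talagrand (2011). Last, we treat $(\mu,\sigma)$, in which concavity can fail, by Laplace's method.

### Notation and conventions

Put $\mathbf b:=\boldsymbol\Sigma^{1/2}(\boldsymbol\beta-\boldsymbol\beta_0)$ and replace $\mathbf x_i$ by $\boldsymbol\Sigma^{-1/2}\mathbf x_i$. The matrix $\mathbf X$ with rows $\mathbf x_i^T$ then has independent standard normal entries. We write WHP for "with probability tending to 1". WHP $\|\mathbf X\|\le3\sqrt n$, and we use this without further mention.

Let $\rho(t):=\frac{\gamma+1}2\log(1+t^2/\gamma)$. The normalization of $f$ plays no role, so we take $f=\mathrm e^{-\rho}$. With $\psi:=\rho'$ and $w(t):=t^2/(\gamma+t^2)$, we have
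$$
t\psi=(\gamma+1)w,\qquad \psi^2=\tfrac{(\gamma+1)^2}{\gamma}w(1-w),\qquad \psi'=\tfrac{\gamma+1}\gamma(1-w)(1-2w).\tag{5}
$$
Define
$$\boldsymbol\theta:=\mathbf b/\sigma,\quad \ell:=\log\sigma,\quad e_i:=(\varepsilon_i-\mu)/\sigma,\quad s_i:=-\mathbf x_i^T\boldsymbol\theta,\quad t_i:=e_i+s_i .$$
The posterior density of $(\mu,\ell,\boldsymbol\theta)$ is proportional to $\exp\{-(n-p)\ell-V(\boldsymbol\theta)\}$, where $V:=\sum_i\rho(t_i)$. A bar denotes an average over $i$. Since $\sqrt w$ is $\gamma^{-1/2}$-Lipschitz,
$$
\big|\bar w(t)^{1/2}-\bar w(e)^{1/2}\big|\le3\|\boldsymbol\theta\|/\sqrt\gamma.\tag{6}
$$

To obtain the thresholds, it suffices to treat two cases. Each involves a level $\eta$ and a radius $R$.

- **Case S.** Here $\gamma\ge2$ is fixed and $\eta=2/5$. We choose $R$ small, and then $\kappa$ small. For notation, we set $\bar\kappa=1/2$.
- **Case L.** Here $\bar\kappa<8/9$ is fixed, $\kappa\le\bar\kappa$ and $\eta=A/\gamma$. We choose $A\ge120$ large, then $R$ large, and then $\gamma$ large.

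The constants $c,C$, and those implied by $O(\cdot)$, depend only on $\gamma$ in Case S and only on $\bar\kappa$ in Case L. They never depend on $P$. Constants $C'$ may depend on anything except $n$. In both cases $\gamma\eta\le C$, and $\delta:=\kappa/\gamma$ is as small as we wish.

We put
$$B:=\{\boldsymbol\theta:\|\boldsymbol\theta\|\le R\},\qquad U:=\{(\mu,\sigma):\mathbb Ew(e)<\eta\}.$$
For fixed $\mu$, $\mathbb Ew(e)$ decreases strictly from 1 to $P(\{\infty\})<\eta$ as $\sigma$ grows. Thus $U$ is the open, connected region above a continuous graph.

For $e\in\bar{\mathbb R}$, $m\in\mathbb R$ and $v\ge0$, let $\nu=\nu_{e,m,v}$ be the law of a variable $s$ obtained by reweighting $\mathcal N(m,v)$ with $f(e+s)/f(e)$. This ratio is 1 at $e=\infty$. It is jointly continuous and lies between $\mathrm e^{-C'|s|}$ and $\mathrm e^{C'|s|}$. With $t=e+s$ and $z=e+m$, differentiation in $m$ gives
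$$
\begin{aligned}
\nu(\psi(t))&=\psi_v(z), & \nu(s)&=m-v\psi_v(z),\\
\operatorname{Cov}_\nu(s,\psi(t))&=v\psi_v'(z), & \operatorname{Var}_\nu(s)&=v-v^2\psi_v'(z).
\end{aligned}\tag{7}
$$
Take $m=\sqrt qG$ and suppose that (2) holds. Gaussian integration by parts in $G$ yields
$$
(\gamma+1)\mathbb E\nu(w(t))=\mathbb E[e\psi_v(Z)]+\kappa,\qquad \mathbb E\nu(s^2)=(1-\kappa)(v+q).\tag{8}
$$
It follows that
$$
(2),\quad v\le9\kappa,\quad \mathbb E[e\psi_v(Z)]\le1-\kappa\qquad\Longrightarrow\qquad v+q\le90\kappa,\quad \mathbb Ew(e)\le0.95\eta.\tag{9}
$$
Indeed, (8) gives $\mathbb E\nu(w)\le1/(\gamma+1)$. By (5) and Jensen's inequality, $\mathbb E\psi_v^2\le\mathbb E\nu(\psi^2)\le1$, so $q\le81\kappa$. The Lipschitz property of $\sqrt w$ then gives $(\mathbb Ew(e))^{1/2}\le(\gamma+1)^{-1/2}+(90\kappa/\gamma)^{1/2}$.

### Localization and convexity

We use the following bound (Davidson and Szarek, 2001). The largest singular value of a $k\times p$ standard normal matrix exceeds $\sqrt k+\sqrt p+x$ with probability at most $\mathrm e^{-x^2/2}$. For $k\ge p$, the same bound holds for the event that the smallest is below $\sqrt k-\sqrt p-x$.

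**Lemma 1.** *In Case L there are $d,c>0$ and $\kappa'<8/9$ such that WHP, for all $(\mu,\sigma,\boldsymbol\theta)$ and all index sets $I$ with $|I|\le dn$,*
$$\sum_{i\notin I}t_i^2\ge cn\|\boldsymbol\theta\|^2,\qquad\sum_{i\in I}s_i^2\le\kappa'\sum_{i=1}^ns_i^2 .$$

*Proof.* Fix a small $x>0$ and a set $I$. The vector $(e_i)_{i\notin I}$ lies in a non-random space of dimension at most 2. Projecting this space out leaves a standard normal matrix with at least $(1-d)n-2$ rows. The first bound therefore fails with probability at most $\mathrm e^{-x^2n/2}$.

The best constant in the second bound is $\sup\|\boldsymbol\Pi\mathbf u\|^2$, taken over unit vectors $\mathbf u$ supported on $I$, where $\boldsymbol\Pi$ projects on the column space of $\mathbf X$. For fixed $\mathbf u$, concentration on the sphere gives $\|\boldsymbol\Pi\mathbf u\|\le\sqrt{p/n}+x$, except with probability $2\mathrm e^{-cx^2n}$. An $x$-net with at most $(3/x)^{dn}$ points then bounds the supremum by $(\sqrt{p/n}+x)^2/(1-x)^2$.

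For small $d$, both failure probabilities survive a union bound over the sets $I$ and the nets. ∎

**Lemma 2.** *WHP the posterior is proper and the posterior mean of $\|\mathbf b\|^4$ is at most $C'$. There is a compact set $\mathcal K\subset U$ such that the event $\{(\mu,\sigma)\in\mathcal K,\ \boldsymbol\theta\in B\}$ has posterior probability tending to 1. The upper bound for $\sigma$ on $\mathcal K$ depends on $P$ only through numbers $L,\xi'$ satisfying $P(|\varepsilon|\ge L)<\xi'<(1-\kappa)/(\gamma+1)$.*

*Proof.* **Step 1: the scale.** Let $h$ be a probability density on $\mathbb R^k$ with $\nabla^2\log h\succeq-J\,\mathbf I$. Then
$$h(\mathbf z+\mathbf u)\ge h(\mathbf z)\exp\{\mathbf u^T\nabla\log h(\mathbf z)-J\|\mathbf u\|^2/2\}.$$
Integrating in $\mathbf z$ shows that $\int\exp(\mathbf u^T\nabla\log h)\,h\le\mathrm e^{J\|\mathbf u\|^2/2}$. Averaging over $\mathbf u\sim\mathcal N(\mathbf 0,\mathbf I/(2J))$ gives
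$$
\int\exp\{\|\nabla\log h\|^2/(4J)\}\,h\le2^{k/2}.\tag{10}
$$
For almost every $(\mu,\boldsymbol\beta)$, the conditional density of $\ell$ is well defined. Its score is $n\{(\gamma+1)\bar w(t)-1\}$, and we may take $J=(\gamma+1)n/2$. By (10), the event
$$\mathcal E:=\{\bar w(t)\le1.1/(\gamma+1)\}$$
has conditional probability tending to 1, uniformly in $(\mu,\boldsymbol\beta)$ and in the data.

**Step 2: WHP, $\|\boldsymbol\theta\|\le C$ on $\mathcal E$.** In Case L, take $I=\{i:w(t_i)>1/2\}$, so that $|I|\le2.2n/\gamma\le dn$. Outside $I$ we have $t_i^2\le2\gamma w(t_i)$. Lemma 1 gives $c\|\boldsymbol\theta\|^2\le2.2$.

In Case S, we use the VC inequality (Vershynin, 2018, Section 8.3), whose proof needs independence only. Intersections of two half-spaces of $\mathbb R^{p+1}$ have VC dimension at most $Cp$. Hence, WHP, the proportion of the points $(\varepsilon_i,\mathbf x_i)$ in every such set is within $C\sqrt\kappa$ of its expectation. Since $w$ has bounded variation, on $\mathcal E$ we get
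$$m_0:=n^{-1}\sum_i\mathbb Ew(e_i+\|\boldsymbol\theta\|G)\le1.1/3+C\sqrt\kappa\le0.37 .$$
The function $1-w$ is symmetric and unimodal, so $\mathbb Ew(\|\boldsymbol\theta\|G)\le m_0$. Thus $\|\boldsymbol\theta\|\le C$.

**Step 3: tightness.** On $\mathcal E$, Step 2 and Markov's inequality give a constant $M=M(\gamma,\bar\kappa)$ such that $|e_i|\le M$ for at least $3n/5$ indices. At most $\xi'n\le n/3$ errors satisfy $|\varepsilon_i|\ge L$. So at least $n/4$ errors lie in $[-L,L]\cap[\mu-M\sigma,\mu+M\sigma]$. It follows that $|\mu|\le L+M\sigma$. As $P$ has no atom in $\mathbb R$, it also follows that $\sigma$ is bounded away from zero for large $n$.

For $\sigma\ge1$ we have $\rho(\varepsilon_i/\sigma)\ge\rho(\varepsilon_i)-(\gamma+1)\ell$. We use this when $|\varepsilon_i|\ge L$, and otherwise we use $\rho(\varepsilon_i/\sigma)\ge\rho(\varepsilon_i)-\rho(L)$. Since $\rho$ is Lipschitz, the unnormalized density on $\mathcal E\cap\{\sigma\ge1\}$ is at most
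$$\mathrm e^{C'n}\,\sigma^{-(n-p)+(\gamma+1)\xi'n}\prod_if(\varepsilon_i).$$
The exponent of $\sigma$ is at most a negative constant times $n$, so the integral over $\mathcal E$ is finite. By Step 1 the full integral is at most twice as large. The posterior is therefore proper.

On $\{|\mu|\le1,\ 1\le\sigma\le2,\ \|\boldsymbol\theta\|\le C\}$, the unnormalized density is at least $\mathrm e^{-C'n}\prod_if(\varepsilon_i)$. The two bounds involve the same ball in $\boldsymbol\theta$. Comparing them shows that the posterior mean of $\sigma^4\mathbf 1_{\mathcal E}\mathbf 1_{\{\sigma>\sigma_2\}}$ tends to 0, for a constant $\sigma_2$ with the stated dependence on $P$. By Steps 1 and 2, the posterior mean of $\|\mathbf b\|^4$ is at most twice that of $\|\mathbf b\|^4\mathbf 1_{\mathcal E}\le C\sigma^4\mathbf 1_{\mathcal E}$. It is thus bounded.

**Step 4: the region $U\times B$.** It remains to show that $\|\boldsymbol\theta\|\le R$ and $\bar w(e)\le0.95\eta$ with posterior probability tending to 1. This suffices because $\bar w(e)\to\mathbb Ew(e)$ uniformly on compact sets of $(\mu,\sigma)$. In Case L, both bounds follow from Step 2 and (6) when $A$ and $R$ are large.

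In Case S, apply (10) to $\boldsymbol\theta$ given $(\mu,\sigma)$, with $J=14n$. With posterior probability tending to 1, $\|\nabla V\|^2\le56np$. Together with Step 2, this gives
$$\Big|n^{-1}\sum_is_i\psi(t_i)\Big|=n^{-1}|\boldsymbol\theta^T\nabla V|\le C\sqrt\kappa .$$
Clipping $s_i$ at $\pm T$ changes this average, and its expectation, by at most $C/T$. The clipped summand is a product of two functions of bounded variation, each evaluated at an affine function of $(\varepsilon_i,\mathbf x_i)$. So the VC bound applies, with error $CT\sqrt\kappa$. With $T=\kappa^{-1/4}$, the average is uniformly within $C\kappa^{1/4}$ of its expectation. By Gaussian integration by parts, (5) and Jensen's inequality, that expectation is
$$\|\boldsymbol\theta\|^2\,n^{-1}\sum_i\mathbb E\psi'(e_i+\|\boldsymbol\theta\|G)\ge(1-m_0)(1-2m_0)\|\boldsymbol\theta\|^2\ge0.16\|\boldsymbol\theta\|^2 .$$
Thus $\|\boldsymbol\theta\|^2\le C\kappa^{1/4}$, and (6) completes the proof. ∎

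For given $(\mu,\sigma)$, let $\langle\cdot\rangle$ denote expectation under the law proportional to $\mathrm e^{-V}\mathbf 1_B$. Put
$$q_n:=\|\langle\boldsymbol\theta\rangle\|^2,\qquad v_n:=\langle\|\boldsymbol\theta\|^2\rangle-q_n,\qquad\mathcal C:=\{(v,q)\in[0,\infty)^2:v\le9\bar\kappa,\ v+q\le C_0\kappa\}.$$
The constant $C_0\ge90$ is fixed in the next proof.

**Lemma 3.** *For every compact $\mathcal K\subset U$, WHP $\nabla^2V\succeq cn\mathbf I$ on $B$ for all $(\mu,\sigma)\in\mathcal K$. For fixed $(\mu,\sigma)\in U$, WHP $(v_n,q_n)\in\mathcal C$, and $\langle\mathbf 1_{\{\|\boldsymbol\theta\|>R/2\}}\rangle\to0$.*

*Proof.* We have $\nabla^2V=\sum_i\psi'(t_i)\mathbf x_i\mathbf x_i^T$.

In Case L, fix a small $x>0$ and let $I=\{i:w(t_i)>x\}$. By (6), $|I|\le n(\sqrt A+3R)^2/(x\gamma)\le dn$. The function $(1-w)(1-2w)$ is at least $1-3x$ outside $I$, and at least $-1/8$ everywhere. By Lemma 1,
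$$\tfrac\gamma{\gamma+1}\nabla^2V\succeq\mathbf H:=(1-3x)\mathbf X^T\mathbf X-\tfrac98\sum_{i\in I}\mathbf x_i\mathbf x_i^T\succeq\big(1-3x-\tfrac98\kappa'\big)\mathbf X^T\mathbf X\succeq cn\mathbf I .$$
Here $c$ does not depend on $A$ or $R$.

In Case S, (5) and Jensen's inequality show that the average of the $\psi'(e_i)$ is at least $(1-\eta)(1-2\eta)=0.12$. Bernstein's inequality and a net of the unit sphere give, WHP,
$$\sum_i\psi'(e_i)\mathbf x_i\mathbf x_i^T\succeq(0.12-C\sqrt\kappa)n\mathbf I.$$
This holds simultaneously on $\mathcal K$, because $\psi'(e_i)$ is Lipschitz in $(\mu,\sigma)\in\mathcal K$ uniformly in $i$. Next, $|\psi'(t_i)-\psi'(e_i)|\le\min(2,C|s_i|)$, and at most $9Rn$ indices have $|s_i|>\sqrt R$. By the singular value bound and a union bound, WHP any $9Rn$ rows of $\mathbf X$ have squared operator norm at most $C(\kappa+R\log(1/R))n$. Replacing $e_i$ by $t_i$ therefore changes the matrix by at most $C(\sqrt R+\kappa)n$ in norm. This proves the first assertion.

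The inequality of Brascamp and Lieb (1976), for a strictly log-concave density on a convex set, now gives
$$
\operatorname{Var}(F)\le\langle\nabla F^T(\nabla^2V)^{-1}\nabla F\rangle\le\langle\|\nabla F\|^2\rangle/(cn)\tag{11}
$$
for every Lipschitz function $F$.

The vector $\nabla V(\mathbf 0)$ is centred normal, with covariance $\sum_i\psi(e_i)^2\,\mathbf I\preceq Cn\mathbf I$. So WHP $\|\nabla V(\mathbf 0)\|\le Cn\sqrt\kappa$. Convexity and the divergence theorem on $B$ give
$$cn\langle\|\boldsymbol\theta\|^2\rangle-\|\nabla V(\mathbf 0)\|\langle\|\boldsymbol\theta\|\rangle\le\langle\boldsymbol\theta^T\nabla V\rangle\le p .$$
Hence $v_n+q_n\le C_0\kappa$, with $C_0$ independent of $R$. Our order of choices allows $R^2\ge5C_0\kappa$. The last assertion then follows from (11) with $F=\|\boldsymbol\theta\|$.

Finally, $v_n\le9\bar\kappa$ is clear in Case S. In Case L, the matrix $\mathbf H^{-1}-\{(1-3x)\mathbf X^T\mathbf X\}^{-1}$ has rank at most $|I|$ and norm at most $1/(cn)$. Since $\operatorname{tr}\{(\mathbf X^T\mathbf X)^{-1}\}\to\kappa/(1-\kappa)$, (11) gives WHP
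$$v_n\le\frac{\bar\kappa}{(1-\bar\kappa)(1-3x)}+O(1/\gamma)<9\bar\kappa .\qquad∎$$

### The scalar equations

Put $\Lambda(e,v,q):=-\mathbb E\log f_v(e+\sqrt qG)$, with the expectation over $G$ only. Subscripts denote partial derivatives. By the heat equation,
$$\Lambda_e=\mathbb E_G\psi_v,\qquad 2\Lambda_q=\Lambda_{ee}=\mathbb E_G\psi_v',\qquad 2\Lambda_v=\mathbb E_G[\psi_v'-\psi_v^2].$$
These identities show that (2) is equivalent to $\Psi_v=\Psi_q=0$, and that (3) is equivalent to $\Psi_\mu=\Psi_\ell=0$. Define also
$$M_v(y):=\min_z\big\{\tfrac12\log(1+z^2)+(y-z)^2/(2v)\big\},$$
extended by continuity to $v=0$.

**Lemma 4.** *We have $\Lambda(e,v,q)=\rho(e)+(\gamma+1)g_\gamma(w(e),v,q/\gamma)$, where $g_\gamma(w,v,\tau)$ is smooth on $[0,1]\times[0,9\bar\kappa]\times[0,1]$ and $g_\gamma(w,0,0)=0$. As $\gamma\to\infty$, $g_\gamma=g_\infty+O(1/\gamma)$ in every $C^k$ norm, where*
$$g_\infty\Big(\frac{y^2}{1+y^2},v,\tau\Big)=\mathbb EM_v(y+\sqrt\tau G)-\tfrac12\log(1+y^2).$$

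*Proof.* Write $e=\sqrt\gamma\tan(\varphi/2)$ and $N=\gamma+1$. Then $\rho(e+\sqrt\gamma\,y)-\rho(e)=Nr(\varphi,y)$, where
$$r(\varphi,y):=\tfrac12\log\{1+y\sin\varphi+y^2\cos^2(\varphi/2)\}.$$
The argument of the logarithm is at least $1/(2+2y^2)$. So $r$ is smooth and periodic in $\varphi$, and its derivatives grow at most polynomially in $y$. Also $|r_y|\le1/2$ and $-1/8\le r_{yy}\le1$.

Let $a^2=\tau$, $b^2=vN/\gamma$ and $h(u):=r(\varphi,aG+bu)+u^2/2$. The function we seek is
$$g_\gamma=-\frac1N\,\mathbb E\log\Big(\sqrt{\frac N{2\pi}}\int\mathrm e^{-Nh(u)}\,\mathrm du\Big).$$
For fixed $\gamma$, it is smooth in $(\varphi,a,b)$ by dominated convergence.

For large $\gamma$, $b^2$ stays below a constant smaller than 8, so $c\le h''\le9$. The minimizer $u_0$ of $h$ is bounded and smooth in $(\varphi,a,b)$, with derivatives bounded by polynomials in $|G|$. After the substitution $u=u_0+z/\sqrt N$, the expression in parentheses equals $\mathrm e^{-Nh(u_0)}$ times
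$$\frac1{\sqrt{2\pi}}\int\exp\Big\{-z^2\int_0^1(1-x)h''(u_0+xz/\sqrt N)\,\mathrm dx\Big\}\mathrm dz .$$
This factor is bounded above and away from zero. Its derivatives in $(\varphi,a,b)$ are bounded by polynomials in $|G|$, uniformly in $N$. Hence $g_\gamma=\mathbb Eh(u_0)+O(1/N)$ in every $C^k$ norm in $(\varphi,a,b)$.

Both sides are even in each of $\varphi,a,b$, and periodic in $\varphi$. A smooth even function of $x$ is a smooth function of $x^2$, with $C^k$ norm controlled by the original $C^{2k}$ norm (Whitney, 1943). We apply this in $a$, in $b$, and in $\varphi$ at $0$ and $\pi$, noting that $w=\sin^2(\varphi/2)$. Replacing $b^2$ by $v$ costs a further $O(1/\gamma)$. ∎

Since $e\,\partial_ew=2w(1-w)$ and $e^2(1-w)=\gamma w$, Lemma 4 gives
$$
\begin{aligned}
\Lambda_e&=e\,k(w), & k&:=\tfrac{\gamma+1}\gamma\{1-w+2(1-w)^2\partial_wg_\gamma\},\\
e\Lambda_e&=(\gamma+1)H(w), & H&:=w+2w(1-w)\partial_wg_\gamma .
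\end{aligned}\tag{12}
$$
It also shows that $\Psi$ is smooth in the region that we use. There, $\Psi$ and its derivatives depend continuously on $P$, locally uniformly in the parameters, because the integrands are continuous on $\bar{\mathbb R}$.

**Lemma 5.** *For $(\mu,\sigma)\in U$, equations (2) have at most one solution in $\mathcal C$. Such a solution satisfies $\kappa/2<v<9\kappa$ and $q>0$. In Case L it satisfies $v=\frac\kappa{1-\kappa}(1+O(1/\gamma))$. At this solution,*
$$
\kappa\Psi_{vv}=O(1),\qquad -C\le\kappa\Psi_{vq}\le-c,\qquad\kappa\Psi_{qq}=O(\delta).\tag{13}
$$

*Proof.* On $\mathcal C$, Lemma 4 gives $\mathbb E\Lambda_{qq}=O(1/\gamma)$ and $\mathbb E\Lambda_{vq}=O(1)$. It also gives $\mathbb E\Lambda_{vv}=O(1)$. In Case L, this last bound uses $g_\infty(0,v,0)=0$, which implies $|\partial_v^2g_\gamma|\le C(w+\tau+1/\gamma)$.

In Case S, the first equation of (2) reads $\kappa/v=\mathbb E\psi'(e)+O(\kappa)$. Since $0.12\le\mathbb E\psi'(e)\le3/2$, the bounds on $v$ follow.

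In Case L, $\partial_\tau g_\infty(0,v,0)=M_v''(0)/2=1/(2+2v)$. Therefore
$$2\mathbb E\Lambda_q=(1+v)^{-1}+O(1/\gamma),\qquad2\mathbb E\Lambda_{vq}=-(1+v)^{-2}+O(1/\gamma).$$
The equation $\kappa/v=2\mathbb E\Lambda_q$ gives the stated value of $v$, and hence the bounds.

The density $f_v$ is a scale mixture of centred normal densities, so $\psi_v(z)$ has the sign of $z$. As $P$ has a non-zero atomless part, (2) forces $q>0$.

Next,
$$\Psi_{vv}=-\mathbb E\Lambda_{vv}-\frac\kappa{2v^2}+\frac{\kappa q}{v^3},\qquad\Psi_{vq}=-\mathbb E\Lambda_{vq}-\frac\kappa{2v^2},\qquad\Psi_{qq}=-\mathbb E\Lambda_{qq}.$$
In Case S, $\kappa\Psi_{vq}\le-1/162+O(\kappa)$. In Case L, $\kappa\Psi_{vq}=-(1-\kappa)^3/2+O(1/\gamma)$. This proves (13).

The same bounds hold along the segment joining any two solutions. So the average Hessian in $(v,q)$ along that segment is invertible when $\delta$ is small. The gradient vanishes at both ends, and the two solutions must coincide. ∎

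### The cavity argument

The next lemma is the projection argument of Diaconis and Freedman (1984).

**Lemma 6.** *Let $Q_n$ be random probability measures on $\mathbb R^p$ with means $\mathbf m_n$, and let $\boldsymbol\theta,\boldsymbol\theta'$ be independent draws from $Q_n$. Suppose that $\|\boldsymbol\theta-\mathbf m_n\|^2-u_n\to0$ for a tight sequence $u_n$ determined by $Q_n$, and that $(\boldsymbol\theta-\mathbf m_n)^T(\boldsymbol\theta'-\mathbf m_n)\to0$. Let $\mathbf g_1,\mathbf g_2$ be independent standard normal vectors, independent of $Q_n$. Then the Prokhorov distance between $\mathcal N(\mathbf 0,u_n\mathbf I_2)$ and the $Q_n$-law of $(\mathbf g_j^T(\boldsymbol\theta-\mathbf m_n))_{j=1,2}$ tends to 0.*

*Proof.* Let $\zeta_n$ be the characteristic function of that law at a fixed point $\mathbf z$. Averaging over $\mathbf g_1,\mathbf g_2$ gives
$$\mathbb E\zeta_n=Q_n\big(\mathrm e^{-\|\mathbf z\|^2\|\boldsymbol\theta-\mathbf m_n\|^2/2}\big),\qquad\mathbb E|\zeta_n|^2=Q_n^{\otimes2}\big(\mathrm e^{-\|\mathbf z\|^2\|\boldsymbol\theta-\boldsymbol\theta'\|^2/2}\big).$$
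Hence $\zeta_n-\mathrm e^{-u_n\|\mathbf z\|^2/2}\to0$ for every $\mathbf z$, which implies the claim. ∎

Define
$$\Psi_n(\mu,\sigma):=-(1-p/n)\ell+n^{-1}\log\int_B\mathrm e^{-V}\mathrm d\boldsymbol\theta .$$
On the event $\{\boldsymbol\theta\in B\}$, the posterior density of $(\mu,\ell)$ is proportional to $\mathrm e^{n\Psi_n}$.

**Lemma 7.** *For each $(\mu,\sigma)\in U$, equations (2) have a solution $(v,q)\in\mathcal C$, and $(v_n,q_n)\to(v,q)$. Moreover,*
$$\partial_\mu\Psi_n\to\mathbb E\psi_v(Z)/\sigma,\qquad\partial_\ell\Psi_n\to\mathbb E[e\psi_v(Z)]-(1-\kappa).$$

*Proof.* Let $F_1,F_2$ be bounded continuous functions on $\bar{\mathbb R}\times\mathbb R$. Put
$$\Gamma(e,m,v):=\nu_{e,m,v}(F_1(e,\cdot))\,\nu_{e,m,v}(F_2(e,\cdot)),$$
which is bounded and continuous. We first prove that
$$
n^{-1}\sum_i\langle F_1(e_i,s_i)\rangle\langle F_2(e_i,s_i)\rangle-\mathbb E_{e,G}\,\Gamma(e,\sqrt{q_n}G,v_n)\to0 .\tag{14}
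$$
Let $\Delta_i:=\langle F_1(e_i,s_i)\rangle\langle F_2(e_i,s_i)\rangle-\mathbb E_G\Gamma(e_i,\sqrt{q_n}G,v_n)$. By (A2), it suffices to show that $\mathbb E[\Delta_i\Delta_j]\to0$ along any sequence of pairs $i\ne j$.

Delete observations $i$ and $j$, and mark the resulting objects with a superscript $0$. The reduced array satisfies (A1) and (A2), so (11) holds WHP for $\langle\cdot\rangle^0$. The measure $\langle\cdot\rangle$ has density $W/\langle W\rangle^0$ with respect to $\langle\cdot\rangle^0$, where
$$W:=\frac{f(e_i+s_i)f(e_j+s_j)}{f(e_i)f(e_j)}.$$
The vectors $\mathbf x_i,\mathbf x_j$ are independent of $\langle\cdot\rangle^0$, and $\|\boldsymbol\theta\|\le R$. Hence $\mathbb E\langle W^2+W^{-2}\rangle^0\le C'$. By the Cauchy–Schwarz inequality,
$$|\langle F\rangle-\langle F\rangle^0|\le\{\operatorname{Var}^0(F)\,\langle W^2\rangle^0\}^{1/2}/\langle W\rangle^0 .$$
Taking $F$ linear, and then $F=\|\boldsymbol\theta\|^2$, shows that $q_n-q_n^0\to0$ and $v_n-v_n^0\to0$.

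By (11), Lemma 6 applies to $\langle\cdot\rangle^0$ with $u_n=v_n^0$. Under this measure, $s_i$ and $s_j$ are thus asymptotically independent normal variables, with variance $v_n^0$ and means $m_i:=-\mathbf x_i^T\langle\boldsymbol\theta\rangle^0$ and $m_j:=-\mathbf x_j^T\langle\boldsymbol\theta\rangle^0$. The moment bound on $W$ allows us to reweight by $W$. We obtain
$$\Delta_i=\Gamma(e_i,m_i,v_n^0)-\mathbb E_G\Gamma(e_i,\sqrt{q_n^0}\,G,v_n^0)+o_P(1),$$
and likewise for $j$. Given the reduced data, $m_i$ and $m_j$ are independent $\mathcal N(0,q_n^0)$ variables. The two leading terms are therefore conditionally independent and centred. All terms are bounded, so (14) follows.

Next, let $\zeta$ be a smooth function of $\|\boldsymbol\theta\|$ that equals 1 on $[0,R/2]$ and vanishes at $R$. Integration by parts gives $\langle\zeta\,\mathbf Y^T\nabla V\rangle=\langle\operatorname{div}(\zeta\mathbf Y)\rangle$ for a smooth vector field $\mathbf Y$. We take $\mathbf Y=\boldsymbol\theta$ and $\mathbf Y=\langle\boldsymbol\theta\rangle$. Using Lemma 3 and $\|\nabla V\|\le C'n$, we get
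$$
n^{-1}\sum_i\langle s_i\psi(t_i)\rangle\to\kappa,\qquad n^{-1}\sum_i\langle s_i\rangle\langle\psi(t_i)\rangle\to0 .\tag{15}
$$
We may apply (14) to these sums. Indeed, clipping $s$ at $\pm T$ costs at most $C'/T$ on both sides, because $n^{-1}\sum_is_i^2$ and $\mathbb E\nu(s^2)$ are bounded.

By (7), every subsequential limit law of $(v_n,q_n)$ is then carried by the points of $\mathcal C$ at which
$$\mathbb E[(\sqrt qG-v\psi_v)\psi_v]=q\,\mathbb E\psi_v'-v\,\mathbb E\psi_v^2=0,\qquad v\,\mathbb E\psi_v'=\kappa .$$
These equations are (2). A solution therefore exists, and Lemma 5 gives the convergence.

Finally,
$$\partial_\mu\Psi_n=\frac1{n\sigma}\sum_i\langle\psi(t_i)\rangle,\qquad\partial_\ell\Psi_n=\frac1n\sum_i\langle(\gamma+1)w(t_i)-s_i\psi(t_i)\rangle-\Big(1-\frac pn\Big).$$
Their limits follow from (14), (15) and (8). ∎

### Proof of Theorem 1

Let $(v(\mu,\sigma),q(\mu,\sigma))$ be the solution in Lemma 7. It is continuous on $U$, by uniqueness and the compactness of $\mathcal C$. It is then smooth, by (13) and the implicit function theorem. Let $\bar\Psi(\mu,\sigma)$ be $\Psi$ evaluated at this solution. Since $\Psi_v=\Psi_q=0$ there, the gradient of $\bar\Psi$ is the limit found in Lemma 7. By (9) and Lemma 5, the critical points of $\bar\Psi$ in $U$ correspond exactly to the admissible solutions.

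*Result (a).* WHP the gradients of $\Psi_n$ are uniformly bounded on compact sets. Integrating them along paths in the connected set $U$ shows that $\Psi_n$, minus a random constant, converges to $\bar\Psi$ uniformly on compact subsets of $U$.

Let $\mathcal K$ be as in Lemma 2. We must have $\max_{\mathcal K}\bar\Psi=\sup_U\bar\Psi$. Otherwise, on $\{\boldsymbol\theta\in B\}$, a small disc in $U$ would carry exponentially more posterior mass than $\mathcal K$. So the supremum is attained, and its maximizers are the dominant solutions. The same comparison shows that the part of $\mathcal K$ outside any neighbourhood of the maximizers has vanishing mass.

*Result (b).* We work on a compact neighbourhood of $(\mu_*,\sigma_*)$ in $U$. For a function $F$ of $\boldsymbol\theta$,
$$\partial_\mu\langle F\rangle=\sigma^{-1}\operatorname{Cov}\Big(F,\sum_i\psi(t_i)\Big),\qquad\partial_\ell\langle F\rangle=\operatorname{Cov}\Big(F,\sum_ie_i\psi(t_i)\Big).$$
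Since $|e_i\psi'(t_i)|\le C'(1+|s_i|)$, both sums are $C'n$-Lipschitz in $\boldsymbol\theta\in B$. By (11), both derivatives are at most $C'$ times the Lipschitz constant of $F$. Thus, WHP, $\langle\boldsymbol\theta\rangle$ and $\langle\|\boldsymbol\theta\|^2\rangle$ are $C'$-Lipschitz in $(\mu,\sigma)$.

We combine this with Result (a), Lemma 2, Lemma 7 at $(\mu_*,\sigma_*)$, and (11). For independent posterior draws $\mathbf b,\mathbf b'$, we obtain
$$\|\mathbf b\|^2\to\sigma_*^2(v_*+q_*),\qquad\mathbf b^T\mathbf b'\to\sigma_*^2q_* .$$
The fourth-moment bound in Lemma 2 upgrades these limits to convergence in posterior $L^1$. This proves (b).

*Result (c).* The contrast is a multiple of $\mathbf u^T\mathbf b$, for a non-random unit vector $\mathbf u$. The law of $\mathbf X$ is invariant under rotations of its rows, and the posterior of $\mathbf b$ rotates with them. We may therefore take $\mathbf u=\mathbf g/\|\mathbf g\|$, with $\mathbf g$ an independent standard normal vector. By the limits just proved, Lemma 6 applies to the posterior of $\mathbf b$ with $u_n=\sigma_*^2v_*$. If $\hat{\mathbf b}$ is the posterior mean, then $\mathbf g^T\hat{\mathbf b}$ is $\mathcal N(0,\|\hat{\mathbf b}\|^2)$ given the data. Since $\|\mathbf g\|^2/p\to1$, both normal limits follow. The posterior quantiles then converge, which gives the coverage. ∎

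### Proof of Theorem 2

We first identify the limit of $H$ in Case L. Let $z$ be the minimizer in the definition of $M_v(y)$, and put $u=z^2/(1+z^2)$. Then $y=z\{1+v(1-u)\}$ and $M_v'(y)=z/(1+z^2)$. By Lemma 4, $H=H_\infty+O(1/\gamma)$ in $C^2[0,1]$, where
$$
H_\infty(w)=yM_v'(y)=u+vu(1-u),\qquad w=\frac{y^2}{1+y^2}=\frac{u\{1+v(1-u)\}^2}{1-u+u\{1+v(1-u)\}^2}.\tag{16}
$$
The map $u\mapsto w$ is an increasing bijection of $[0,1]$ with bounded derivative.

*Result (a).* Put $D:=\gamma\,\mathbb E[w(1-w)]$, with $w=w(e)$. On $U$ we have $0<D\le C$. By (12), $-\Psi_{\ell\ell}=2(\gamma+1)\mathbb E[w(1-w)H'(w)]$. We prove uniqueness under the condition
$$
-\Psi_{\ell\ell}\ge cD\quad\text{at }(\mu,\sigma,v(\mu,\sigma),q(\mu,\sigma)),\text{ for all }(\mu,\sigma)\in U.\tag{17}
$$
It holds in Case S, where $H'=1+O(\kappa)$. It also holds in Case L when $\bar\kappa<1/2$. Indeed, $v$ is then at most a constant smaller than 1, and $\mathrm dH_\infty/\mathrm du\ge1-v$.

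The Hessian of $\bar\Psi$ is the Schur complement of the $(v,q)$ block in the Hessian of $\Psi$. By (13), the inverse of this block has $vv$ entry $O(\kappa\delta)$, and its other entries are $O(\kappa)$. By Lemma 4, (12) and $|w'(e)|\le2\sqrt{w/\gamma}$,
$$(\sigma\Psi_{\mu v},\sigma\Psi_{\mu q})=(O(1),O(1/\gamma)),\qquad(\Psi_{\ell v},\Psi_{\ell q})=(O(D),O(D/\gamma)).$$
Consequently,
$$\sigma^2\bar\Psi_{\mu\mu}=\sigma^2\Psi_{\mu\mu}+O(\delta),\qquad\sigma\bar\Psi_{\mu\ell}=\sigma\Psi_{\mu\ell}+O(\delta D),\qquad\bar\Psi_{\ell\ell}=\Psi_{\ell\ell}+O(\delta D).$$
In particular, $\bar\Psi_{\ell\ell}<0$ on $U$.

We next show that the Hessian of $\bar\Psi$ has a positive determinant at every critical point. By the last display, it suffices to prove that $\sigma^2(\Psi_{\mu\mu}\Psi_{\ell\ell}-\Psi_{\mu\ell}^2)\ge cD$ and that $\sigma\Psi_{\mu\ell}=O(1)$. We have
$$-\sigma^2\Psi_{\mu\mu}=\mathbb E\Lambda_{ee}=\kappa/v\in(1/9,2),\qquad-\sigma\Psi_{\mu\ell}=\mathbb E[\Lambda_e+e\Lambda_{ee}],$$
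and $\mathbb E\Lambda_e=0$ at a critical point.

In Case L, (12) and the Cauchy–Schwarz inequality give
$$|\sigma\Psi_{\mu\ell}|=|\mathbb E[e\Lambda_{ee}-\Lambda_e]|=2|\mathbb E[e\,w(1-w)k'(w)]|\le C\sqrt{D\,\mathbb Ew}=O(\sqrt{D/\gamma}).$$
Together with (17), this suffices.

In Case S, we perturb the classical location–scale computation (Copas, 1975; Kent and Tyler, 1991). Put $\vartheta:=1-2w$, so that $\mathbb E\vartheta\ge1/5$ and $e\psi'(e)=\vartheta\psi(e)$. The $w$-derivatives of $g_\gamma$ are $O(\kappa)$. By (5) and (12),
$$
\begin{aligned}
-\sigma^2\Psi_{\mu\mu}&=\tfrac{\gamma+1}{2\gamma}\,\mathbb E[\vartheta+\vartheta^2]+O(\kappa),\\
-\sigma\Psi_{\mu\ell}&=\mathbb E[\vartheta\psi(e)]+O(\kappa\sqrt D),\\
-\Psi_{\ell\ell}&=\tfrac{2\gamma}{\gamma+1}\,\mathbb E[\psi(e)^2]+O(\kappa D).
\end{aligned}
$$
By the Cauchy–Schwarz inequality, the determinant is at least $\mathbb E\vartheta\,\mathbb E[\psi(e)^2]-O(\kappa D)\ge D/5-O(\kappa D)$, as required.

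Now fix $\mu$. By (9), $\bar\Psi_\ell>0$ near the lower boundary of $U$. Since $H(0)=0$ and $H(1)=1$, as $\sigma\to\infty$ we have
$$\bar\Psi_\ell\to(\gamma+1)P(\{\infty\})-(1-\kappa)<0 .$$
So $\bar\Psi_\ell$ has exactly one zero $\sigma(\mu)$, and this zero is smooth in $\mu$. The profile $\mu\mapsto\bar\Psi(\mu,\sigma(\mu))$ has a negative second derivative at each of its critical points. It therefore has at most one, and the admissible solution is unique.

This solution is a non-degenerate critical point of $\Psi$, with $v<9\kappa$ and $q>0$. It persists, and stays admissible, under small perturbations of $P$. Uniqueness then gives continuity. We take for $\kappa_1$ the threshold so obtained, capped at $\min(\kappa_0,1/2)$.

*Result (b).* We are in Case L with $\bar\kappa=\kappa$. Take $v=\kappa/(1-\kappa)>1$ in (16). The maximum of $H_\infty$ is attained at $u=1/(2\kappa)$ and equals $1/(4\kappa(1-\kappa))>1/\lambda$. Choose $0<c_1<c_2$ such that
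$$\lambda H_\infty\big(y^2/(1+y^2)\big)>1\qquad\text{for all }y\in[c_1,c_2].$$
Since $H_\infty>1$ whenever $1/v<u<1$, we can let $c_2/c_1\to\infty$ as $\lambda\to1$.

Consider any admissible solution, for any $\omega$, and put $y=\omega/(\sigma\sqrt\gamma)$. A normal variable with second moment $m^2$ exceeds $m/2$ in absolute value with probability at least $3/16$, by the Paley–Zygmund inequality. Applied to the first component of $P_\omega$, the bound $\mathbb Ew(e)\le A/\gamma$ thus gives $(1+\mu^2)/\sigma^2\le C$. On the second component, it follows that $w(e)$ is within $O(\gamma^{-1/2})$ of $y^2/(1+y^2)$ in mean.

The function $\psi_v$ is odd and has the sign of its argument, so $e\Lambda_e\ge0$ for all $e$. We may therefore drop the first component from the last equation of (3). By (12) and Lemma 5, this yields
$$1\ge\lambda H_\infty\big(y^2/(1+y^2)\big)-O(\gamma^{-1/2}).$$
For large $\gamma$, this excludes $y\in[c_1,c_2]$, whatever $\omega$. Theorem 1(a) gives the first assertion.

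Admissible solutions have $\sigma\ge c$, so $y<c_1$ for small $\omega$. Since $\lambda<1$, the numbers $L,\xi'$ in Lemma 2 can be chosen independently of $\omega$. The posterior of $\sigma$ then concentrates below a constant that does not depend on $\omega$. So the ratio exceeds $c_2$ for large $\omega$. ∎

### Proof of Theorem 3

For uniqueness we verify (17), which is already known in Case S. In Case L, the mass at infinity contributes to neither side of (17). On the normal component, the argument just used shows that $m^2:=\mathbb E[e^2\mid\varepsilon\in\mathbb R]\le C$ throughout $U$. The conditional fourth moment is at most $3m^4$. Conditionally on $\varepsilon\in\mathbb R$, we therefore have
$$\mathbb E[w(1-w)]\ge m^2/\gamma-6m^4/\gamma^2,\qquad\mathbb E[w^2]\le3m^4/\gamma^2 .$$
Also, $H'(w)=1/(1+v)+O(w+1/\gamma)$ by (16). These bounds give (17). The admissible solution is thus unique, and symmetry gives $\mu_*=\mu_0$.

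We drop the stars and put $a:=\sigma_0/\sigma$. By Gaussian integration by parts and (2), the last equation of (3) becomes
$$a^2\kappa/v+(\gamma+1)\xi=1-\kappa .$$
This is Result (a), by Theorem 1(b).

By the definition of $\chi$, equations (2) give $(1-\xi)q=\kappa\chi(a^2+q)$. This is the formula in Result (b). Moreover, $\chi$ is the ratio of the squared $L^2$ norm of $\psi_v(Z_0)$ to that of its projection on $Z_0$. It exceeds 1 because $\psi_v$ is not linear.

For $\xi=0$, Results (a) and (b) give
$$\phi(\gamma,\kappa)=\frac qv=1+\frac{\chi-1}{1-\kappa\chi}>1.$$
As $\kappa\to0$, we have $v+q\to0$ by (9), and $a^2=(1-\kappa)v/\kappa\le9$. By (3), every limit point of $a$ solves $(\gamma+1)\mathbb Ew(aG)=1$. This equation has one positive root, and it is the scale equation of Gagnon and Hayashi (2023). At this root, the limit of $\chi$ is $\mathbb E[\psi(aG)^2]/(a\,\mathbb E\psi'(aG))^2$, which is their $\phi(\gamma)$.

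Finally, fix $\kappa<8/9$ and let $\gamma\to\infty$. Inverting $y=z+vz/(1+z^2)$ gives
$$M_v'(y)=\frac y{1+v}-\frac{y^3}{(1+v)^4}+O(|y|^5).$$
By Lemma 4 and (12) with $q=0$,
$$\psi_v(x)=k(0)\,x-\frac{x^3}{\gamma(1+v)^4}+O\Big(\frac{|x|^3+|x|^5}{\gamma^2}\Big),\qquad k(0)=\frac1{1+v}+O(1/\gamma).$$
Let $S:=a^2+q$, which is bounded above and away from zero. The component of $Z_0^3$ orthogonal to $Z_0$ has squared norm $6S^3$. Hence
$$\chi-1=\frac{6S^2}{\gamma^2(1+v)^6}+O(\gamma^{-3}).$$
By Lemma 5, $1+v=1/(1-\kappa)+O(1/\gamma)$ and $a^2=1+O(1/\gamma)$. Therefore $S=a^2/(1-\kappa\chi)=1/(1-\kappa)+O(1/\gamma)$. It follows that $\chi-1=6(1-\kappa)^4/\gamma^2+O(\gamma^{-3})$. Dividing by $1-\kappa\chi$ completes the proof of Result (c). ∎
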